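\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vg}{\bm{g}}
\newcommand{\bu}{\bar{\bm{u}}}
\newcommand{\bv}{\bar{\bm{v}}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}

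\title{Regret Saturation in Bayesian Optimization by\\ Kernel Regression and Density-based Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BOKE algorithm of Zhu et al.\ replaces the Gaussian process in upper-confidence-bound optimization by a kernel regression estimate and a kernel density bonus. We study how far tuning can reduce its cumulative regret on infinitely smooth objectives. Our results concern a class of smooth radial kernels that contains the Gaussian, a large horizon $T$, bandwidths between $T^{-1/d}$ and $1/\ln T$, and trade-off parameters large enough for the bonus to dominate the noise. Within these limits, both parameters may be chosen anew in every round, using the data and even the objective itself. On the regular simplex we construct, for each $T$, a single objective on which every such tuning has regret $\tilde\Omega(T^{(d+2)/(d+4)})$. Each of its derivatives is bounded uniformly in $T$. The same bound holds on the cube for the Gaussian kernel and non-increasing bandwidths. For $d\ge2$, a fixed smooth objective on a polytope with one $T$-dependent vertex forces regret $\tilde\Omega(T^{(d+1)/(d+2)})$, the minimax rate for objectives that are merely Lipschitz. Power-law bandwidths attain these bounds up to logarithmic factors, whereas GP-UCB with a sufficiently smooth Mat\'ern kernel has regret $O(T^{1/2+\epsilon})$ on the same instances. The cause is a zone next to the boundary that the acquisition function seldom selects.

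\medskip\noindent\textbf{Keywords:} Bayesian optimization, kernel regression, kernel density estimation, regret lower bounds, saturation.
\end{abstract}

\section{Introduction}

Bayesian optimization chooses each evaluation of an unknown function by maximizing an acquisition function built from the earlier evaluations. When that function comes from a Gaussian process, as in GP-UCB \cite{srinivas,chowdhury}, the algorithm can exploit smoothness, but fitting the model is expensive. Several methods therefore use local averages as the surrogate \cite{yee,chen,zhu}.

Among them, BOKE \cite{zhu} adds to the Nadaraya--Watson estimate a multiple of the inverse square root of its own regularized denominator. Zhu et al.\ give an asymptotic convergence analysis and a cumulative regret bound in terms of the kernel density at the query points. They observe that BOKE exploits less precisely than Gaussian process methods. As future work they ask for finite-time guarantees, and they propose data-driven bandwidths, such as cross-validation, to improve exploitation \cite[Section 6]{zhu}. This raises the question of how much any tuning can achieve.

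Information-theoretic lower bounds do not answer it. On a H\"older ball of order $\alpha$, the minimax regret is $T^{(d+\alpha)/(d+2\alpha)}$ up to logarithmic factors \cite{kleinberg,wbs,liu}, and this exponent tends to $1/2$ as $\alpha$ grows. The classical bias of kernel regression does not answer it either. With bandwidth $\ell$, that bias has order $\ell^2$ in the interior and $\ell$ at the boundary \cite{fan}, provided the design has a regular density. An optimizer chooses its own design, and repeated queries at a point remove the bias there at any bandwidth. A lower bound must therefore show that the algorithm does not make those queries.

The closest work studies the limitations of other specific algorithms. Zhao and Lai \cite{zhao} discuss the loss caused by a uniform bin size, where the possible queries are fixed in advance. Wang and Zhang \cite{wangzhang} prove a lower bound for GP-UCB under polynomially growing optimism. Wang et al.\ \cite{wangts} prove a logarithmic loss for Gaussian process Thompson sampling by letting a peak near the boundary compete with a plateau, and our instances have a similar shape. The attraction of exploration rules to the boundary is also known \cite{siivola}. We know of no previous lower bound specific to BOKE.

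Our main result, Theorem~\ref{thm:lower}, gives the lower bounds in Table~\ref{tab:main} for smooth radial kernels and large $T$. It allows any bandwidths in $[T^{-1/d},1/\ln T]$ and any trade-off parameters above a constant multiple of $1+\varsigma\sqrt{\ln T}$, where $\varsigma\ge0$ is the noise level. Each instance depends on $T$ but is fixed before the tuning rule, so the first and third rows cover cross-validation over this range and even an oracle that knows the objective. A standard optimism argument shows that the exponents are attained. In particular, on the first two instances no permitted tuning improves on the exponent given by Silverman's rule.

\begin{table}[ht]
\centering
\caption{Best regret of BOKE on the three $C^\infty$ instances under Assumptions~\ref{asm:kernel}--\ref{asm:run}, up to logarithmic factors.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
Decision set & Further restrictions & Regret & Attained by\\
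\midrule
Regular simplex & none & $T^{(d+2)/(d+4)}$ & $\ell_t=t^{-1/(d+4)}$\\
Cube & Gaussian kernel, $\ell_t$ non-increasing & $T^{(d+2)/(d+4)}$ & $\ell_t=t^{-1/(d+4)}$\\
$T$-dependent polytope & $d\ge2$ & $T^{(d+1)/(d+2)}$ & $\ell_t=t^{-1/(d+2)}$\\
\bottomrule
\end{tabular}
\end{table}

The proof hides the maximizer close to a vertex or face. If the bandwidth is small enough to separate the two, the algorithm must explore the plateau at the same fine scale and has little budget left for the peak. If the bandwidth is larger, a maximum of the acquisition function near the peak forces almost all kernel weight to lie very close to the vertex or face. Moving slightly farther away then increases the bonus by more than it lowers the estimate, which is a contradiction.

Section~\ref{sec:background} recalls the algorithm. Section~\ref{sec:instances} illustrates the mechanism and constructs the instances. Section~\ref{sec:analysis} proves the regret bounds, and Section~\ref{sec:conclusions} discusses what remains open.

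\section{Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm, $B(\vx,r)$ for a closed ball, $\ve_j$ for the coordinate vectors, and $x^{(1)}$ for the first coordinate of $\vx$. Throughout, $L=\ln T$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension, the kernel, and the parameters $\varrho,\varsigma$ below. The same applies to $O(\cdot)$, $o(\cdot)$ and ``$T$ large'', which refer to $T\to\infty$. A tilde hides powers of $L$.

\subsection{Problem formulation}

A continuous function $f$ is to be maximized on a compact set $\fX\subset\RR^d$. A query $\vx_t$ returns $y_t=f(\vx_t)+\varepsilon_t$. With $\vx^*$ a maximizer, the cumulative regret is $\Reg_T=\sum_{t=1}^T[f(\vx^*)-f(\vx_t)]$.

\subsection{The BOKE algorithm}

Fix a kernel $\Psi$ and a constant $\varrho>0$. In round $t$, given a bandwidth $\ell_t$ and a trade-off parameter $\beta_t$, put $k_t(\vx,\vx')=\Psi((\vx-\vx')/\ell_t)$ and
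\[
W_t(\vx)=\sum_{i\le t}k_t(\vx,\vx_i),\qquad
m_t(\vx)=\frac{\sum_{i\le t}k_t(\vx,\vx_i)y_i}{W_t(\vx)},\qquad
b_t(\vx)=\frac{\beta_t}{\sqrt{W_t(\vx)+\varrho}}.
\]
Where $W_t$ vanishes, $m_t$ is the mean of all observations. BOKE chooses $\vx_{t+1}$ to maximize $a_t=m_t+b_t$ over $\fX$. Its variant BOKE+ sets $\beta_t=0$ in randomly chosen rounds \cite{zhu}.

At a given point $\vx$ with $W_t(\vx)>0$, let $\pi_i=k_t(\vx,\vx_i)/W_t(\vx)$. For sequences $\gamma,\gamma'$ indexed by the data, we write $\av{\gamma}=\sum_i\pi_i\gamma_i$ and
\begin{equation}\label{eq:cov}
\Cov(\gamma,\gamma')=\av{\gamma\gamma'}-\av{\gamma}\av{\gamma'}
=\tfrac12\sum_{i,j}\pi_i\pi_j(\gamma_i-\gamma_j)(\gamma'_i-\gamma'_j).
\end{equation}

\section{The hard instances}\label{sec:instances}

\subsection{A layer that is never queried}

The mechanism is easiest to see without noise. The next proposition shows that, at any fixed bandwidth, BOKE and BOKE+ can have linear regret on a concave quadratic.

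\begin{proposition}\label{pro:layer}
Let $\fX=[0,1]^d$, $\Psi(\vz)=e^{-\|\vz\|^2/2}$, $w\in(0,1)$ and $f(\vx)=x^{(1)}(w-x^{(1)})$, and let the evaluations be exact. Suppose that the initial design avoids the layer $\{0<x^{(1)}<w\}$ and that $f$ is not constant on this design. If $\ell_t^2\ge3w$ and $\beta_t\ge0$ in every round, then no query lies in the layer. Hence every query has regret at least $w^2/4$.
\end{proposition}

\begin{proof}
Suppose that the first $t$ queries avoid the layer and that $a_t$ has a maximizer with first coordinate $u\in(0,w)$. Drop the index $t$, put $\xi_i=x_i^{(1)}$, and let primes denote derivatives in the first coordinate at this maximizer. Then
\[
m'=\ell^{-2}\Cov(y,\xi),\qquad m''=\ell^{-4}\Cov\big(y,(\xi-\av{\xi})^2\big).
\]
The function $\xi(w-\xi)$ is non-increasing on $\{0\}\cup[w,1]$, and $(\xi-\av{\xi})^2$ is $2$-Lipschitz on $[0,1]$. By \eqref{eq:cov}, $m'<0$ and $|m''|\le2\ell^{-2}|m'|$. With $G=\beta W/(2\ell^2(W+\varrho)^{3/2})$, we also have
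\[
b'=G\,(u-\av{\xi}),\qquad b''\ge G\ell^{-2}\big(\ell^2-\av{(\xi-u)^2}\big).
\]
The condition $a'=0$ gives $G(u-\av{\xi})=|m'|>0$, so $G>0$. Since $\av{(\xi-u)^2}\le\av{\xi}+u$,
\[
a''\ge G\ell^{-2}\big(\ell^2-\av{\xi}-u-2(u-\av{\xi})\big)\ge G\ell^{-2}(\ell^2-3u)>0.
\]
This contradicts maximality, and the claim follows by induction.
\end{proof}

With noise or a varying bandwidth, some queries may enter such a layer. The following instances are designed so that these queries remain too few to attract further ones.

\subsection{Three smooth instances}

Fix an even $C^\infty$ function $\chi:\RR\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Let $w\in(0,\frac14)$ be a width to be chosen later. Each instance comes with an exponent $s$ and an orthogonal projection $P$.

\step{Instance I ($s=2$, $P=\mathrm{Id}$).}
Let $\fX=\conv\{\bm0,\vv_1,\dots,\vv_d\}$ be a regular simplex with unit edges, and let $\vn$ be the unit vector pointing toward its centroid. Set
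\[
f(\vx)=\chi(\|\vx\|)\left(\tfrac w3\,\vn^\top\vx-\|\vx\|^2\right).
\]
The unique maximizer $\vx^*=w\vn/6$ is interior, and $f(\vx)=w^2/36-\|\vx-\vx^*\|^2$ for $\|\vx\|\le\frac14$.

\step{Instance II ($s=2$, $P\vx=x^{(1)}\ve_1$).}
Let $\fX=[0,1]^d$ and $f(\vx)=\chi(x^{(1)})\,x^{(1)}(w/3-x^{(1)})$.

\step{Instance III ($s=1$, $P=\mathrm{Id}$, $d\ge2$).}
Fix linearly independent unit vectors $\vv_1,\dots,\vv_d$, each at an angle of at most $1/50$ from $\ve_1$. With $\vn=(\ve_1+\ve_2)/\sqrt2$ and $\vg=\frac56\ve_1-2\ve_2$, set
\[
\fX=\conv\{\bm0,\vv_1,\dots,\vv_d,\,w\vn/100\},\qquad f(\vx)=-\chi(\|\vx\|)\,\vg^\top\vx .
\]

In all three cases $\fX$ is a convex body in $B(\bm0,\sqrt d)$, and each derivative of $f$ is bounded on $\RR^d$ uniformly in $w$. We call
\[
Z=\{\vx\in\fX:0<\|P\vx\|\le w\}
\]
the \emph{blind zone}. The properties that we need are verified in Appendix~\ref{app:instances}.

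\begin{lemma}\label{lem:instances}
Each instance has the following properties, for $\vx,\vx'\in\fX$.
\begin{enumerate}
\item[(a)] $|f|\le1$ on $\fX$, $|f|\le w^s$ on $Z$, $f\le0$ on $\fX\setminus Z$, and $\max_\fX f\ge w^s/200$.
\item[(b)] $\frac23\|P\vx\|^s\le-f(\vx)\le\|P\vx\|^s$ if $\vx\notin Z$ and $\|P\vx\|\le\frac14$.
\item[(c)] $f(\vx)=0$ if $\|P\vx\|\ge\frac12$, and $\{\vx\in\fX:\|P\vx\|\ge\frac34\}$ has volume at least $c$.
\item[(d)] $(P\vx)^\top P\vx'\ge\frac12\|P\vx\|\|P\vx'\|$.
\end{enumerate}
\end{lemma}

\section{Regret analysis}\label{sec:analysis}

We work under three assumptions.

\begin{assumption}[Kernel]\label{asm:kernel}
$\Psi=e^{-V}$, where $V$ is $C^3$ either on $\RR^d$ or on a centered open ball. In the second case, $V$ tends to $\infty$ at the boundary of the ball and equals $\infty$ elsewhere. Moreover, $V(\bm0)=0$ and $\nabla V(\vz)=h(\|\vz\|)\vz$, with $h$ continuous, non-decreasing and $h(0)=1$. Finally, there are $K,p\ge1$ such that $\|D^jV\|\le K(1+V)^p$ for $j=1,2,3$.
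\end{assumption}

\begin{assumption}[Noise]\label{asm:noise}
There is a filtration $(\fF_t)$ such that $\varepsilon_t,\ell_t,\beta_t,\vx_{t+1}$ are $\fF_t$-measurable and $\mathbb E[e^{\lambda\varepsilon_{t+1}}\mid\fF_t]\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda\in\RR$. The case $\varsigma=0$ is allowed.
\end{assumption}

\begin{assumption}[Tuning]\label{asm:run}
The first $T_0=\lceil T^{1/(d+2)}\rceil$ queries are arbitrary points of $\fX$. For $T_0\le t<T$,
\[
T^{-1/d}\le\ell_t\le1/L,\qquad \beta_t\ge C_*(1+\varsigma\sqrt L),
\]
and either $\vx_{t+1}$ maximizes $a_t$ over $\fX$ or $W_t(\vx_{t+1})\le1$. Here $C_*=100A\sqrt{1+\varrho}$ and $A=4\sqrt{48d+50}$.
\end{assumption}

Assumption~\ref{asm:kernel} holds with $p=1$ for the Gaussian kernel, which is used in the experiments of \cite{zhu}. It holds with $p=4$ for $V(\vz)=\|\vz\|^2/(2-\|\vz\|^2)$, whose kernel is compactly supported and Lipschitz, as the theory of \cite{zhu} requires. The assumption implies that $V$ is radial and increasing, that $V(\vz)\ge\|\vz\|^2/2$, that $\Psi$ has bounded first and second derivatives, and that $\|\nabla\Psi\|\le C\Psi^{1/2}$.

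For large $T$, Assumption~\ref{asm:run} admits every bandwidth $\ell_t=\Theta(t^{-\alpha})$ with $0<\alpha<1/d$. It also admits the schedule $\beta_t\propto1+\sqrt{d\ln(t+1)}$ of \cite{zhu} with a large enough constant, or with any positive constant if $\varsigma=0$. The alternative $W_t(\vx_{t+1})\le1$ accommodates compactly supported kernels, for which $a_t$ may not attain its supremum. In that case, all sufficiently accurate approximate maximizers satisfy $W_t<1$.

We will repeatedly use one counting argument. Choose $c_\Psi\in(0,1]$ such that $\Psi\ge\frac12$ on $B(\bm0,c_\Psi\sqrt d)$. Partition $\RR^d$ into a grid of cubes of side $c_\Psi\ell$, called \emph{$\ell$-cells}. If $\ell_t\ge\ell$, every earlier query in the cell of $\vx_{t+1}$ contributes at least $\frac12$ to $W_t(\vx_{t+1})$. Hence, for each $\ell$-cell $Q$ and each $N\ge0$,
\begin{equation}\label{eq:count}
\#\{t:\ \vx_{t+1}\in Q,\ \ell_t\ge\ell,\ W_t(\vx_{t+1})\le N\}\le2N+1 .
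\end{equation}

\subsection{Prediction error bounds for adaptive designs}

Both the design and the bandwidth depend on the noise, so we need a martingale bound that is uniform in the bandwidth. Let $\fG$ consist of the functions
\[
g(\vx)=c_1\Psi\Big(\frac{\vu-\vx}{\ell}\Big)+c_2\Psi\Big(\frac{\vv-\vx}{\ell}\Big)+\bm c^\top\nabla\Psi\Big(\frac{\vu-\vx}{\ell}\Big)
\]
with $\vu,\vv\in\fX$, $\ell\in[1/T,1]$ and $|c_1|,|c_2|,\|\bm c\|\le2$. Put $\|g\|_t^2=\sum_{i\le t}g(\vx_i)^2$. The next lemma follows from a standard covering argument, given in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Suppose that Assumptions~\ref{asm:kernel} and~\ref{asm:noise} hold, $\fX\subset B(\bm0,\sqrt d)$, and $T$ is large. There is an event $\fE$ of probability at least $1-1/T$ on which $\max_{i\le T}|\varepsilon_i|\le\varsigma\sqrt{6L}$ and
\[
\Big|\sum_{i\le t}g(\vx_i)\varepsilon_i\Big|\le A\varsigma\sqrt L\,\big(\|g\|_t+T^{-10}\big)\qquad\text{for all }t\le T,\ g\in\fG .
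\]
\end{lemma}

Let $\Gamma=1+A\varsigma\sqrt L$. Under Assumption~\ref{asm:run}, $\beta_t\ge100\sqrt{1+\varrho}\,\Gamma$, and in particular $b_t\ge1/T$. Suppose also that $|f|\le1$ on $\fX$, and let $\bar f_t(\vx)=\av{f(\vx_i)}$ be the noise-free kernel average at $\vx$. On $\fE$ we have $|y_i|\le\Gamma$ and, for $T_0\le t<T$ and $\vx\in\fX$,
\begin{align}
|m_t(\vx)-\bar f_t(\vx)|\le2\Gamma W_t(\vx)^{-1/2}&\le b_t(\vx)/50 &&\text{if }W_t(\vx)\ge1,\label{eq:dense}\\
|m_t(\vx)|\le\Gamma&\le b_t(\vx)/100 &&\text{if }W_t(\vx)\le1.\label{eq:sparse}
\end{align}
The first line uses $\Psi^2\le\Psi$. These bounds show that the plateau of each instance keeps the maximum of $a_t$ positive.

\begin{lemma}\label{lem:plateau}
Suppose that Assumptions~\ref{asm:kernel}--\ref{asm:run} hold for one of the three instances and that $T$ is large. On $\fE$, we have $\sup_\fX a_t\ge c\beta_t(T\ell_t^d)^{-1/2}$ for $T_0\le t<T$.
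\end{lemma}

\begin{proof}
We have $\int W_t\le CT\ell_t^d$ and $T\ell_t^d\ge1$. By Lemma~\ref{lem:instances}(c), some $\vv\in\fX$ satisfies $\|P\vv\|\ge\frac34$ and $W_t(\vv)+\varrho\le CT\ell_t^d$. It suffices to show that $a_t(\vv)\ge b_t(\vv)/2$. If $W_t(\vv)\le1$, this follows from \eqref{eq:sparse}. Otherwise, every query with $f(\vx_i)\ne0$ is at distance at least $\frac14$ from $\vv$, so $|\bar f_t(\vv)|\le Te^{-L^2/32}=o(1/T)$, and \eqref{eq:dense} applies.
\end{proof}

\subsection{Exclusion from the blind zone}

Define
\begin{equation}\label{eq:scales}
q=6p+6,\qquad w=\big(TL^{qd+2}\big)^{-1/(d+2s)},\qquad \ell_*=L^qw,\qquad n_0=\frac{w^{-2s}}{L}=LT\ell_*^d .
\end{equation}
Then $T_0\le n_0=o(T)$ and $L\ell_*=o(1)$ for large $T$. The following lemma is the main step. It requires a bound on the weight of the earlier queries inside $Z$, and no other information about how the design was produced.

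\begin{lemma}\label{lem:core}
Suppose that Assumptions~\ref{asm:kernel}--\ref{asm:run} hold for one of the three instances, with the Gaussian kernel in Instance II, and that $T$ is large. On $\fE$, let $T_0\le t<T$ and $\vu\in Z$ satisfy
\[
\ell_t\ge\ell_*,\qquad W_t(\vu)\ge n_0,\qquad \sum_{i\le t:\ \vx_i\in Z}k_t(\vu,\vx_i)\le\tfrac14w^{-2s}.
\]
Then $\vu$ does not maximize $a_t$ over $\fX$.
\end{lemma}

\begin{proof}
Suppose that it does. Write $\ell=\ell_t$, $k=k_t$, $\tau=L^{-p-1}$ and $\delta=L^{-q}=\tau^6$. We will compare $\vu$ with a point $\vv\in\fX$. In Instances I and III, take $\vv=\tau\ell\vv_1$. In Instance II, obtain $\vv$ from $\vu$ by changing its first coordinate to $\tau\ell$. Put
\[
\bu=\vu/\ell,\quad \bv=\vv/\ell,\quad \vz_i=\vx_i/\ell,\quad r_i=\|P\vz_i\|,\quad \ve=P\vu/\|P\vu\|.
\]
Then $\|P\bu\|\le\delta$, $\|P\bv\|=\tau$ and $\|\bu-\bv\|\le2\tau$.

\step{Step 1: Removing distant data.}
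The sets $K_j=\{V\le jL\}$ are centered balls. On $K_{41}$, the derivatives of $V$ of orders one to three are at most $CL^p$. Consecutive radii among $K_{39},K_{40},K_{41}$ therefore differ by at least $cL^{1-p}\ge2\tau$. Let $I=\{i\le t:\vz_i-\bu\in K_{40}\}$.

For $i\in I$, we have $\vz_i-\bv\in K_{41}$ and $k(\vv,\vx_i)\ge k(\vu,\vx_i)/2$. Also,
\begin{equation}\label{eq:range}
r_i\le\sqrt{80L}+\delta\le9\sqrt L,\qquad \|P\vx_i\|=\ell r_i\le\tfrac14 .
\end{equation}
For $i\notin I$, we have $\vz_i-\bv\notin K_{39}$. Thus $k(\vu,\vx_i)$, $k(\vv,\vx_i)$ and $\|\nabla\Psi(\bu-\vz_i)\|$ are at most $T^{-19}$.

Let $a$ be the acquisition function computed from the data in $I$. Let $W$, $b$ and $\av{\cdot}$ be the corresponding density, bonus and average at $\vu$. Then $W\ge n_0/2$, and the corresponding density at $\vv$ is at least $n_0/4$. Removing the other data changes each numerator and denominator, and $\ell$ times its gradient at $\vu$, by at most $\Gamma T^{-18}$. These quantities are $O(\Gamma T)$, the denominators exceed $1$, and $b\ge1/T$. Hence $a(\vu)$, $a(\vv)$ and $\ell\nabla a(\vu)$ differ from their counterparts for $a_t$ by $O(bT^{-10})$. From now on, all indices lie in $I$.

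\step{Step 2: How the weights change.}
Define $\zeta=\ve^\top\nabla V(P\bu)$ and $\kappa=\Psi(P\bv)/\Psi(P\bu)$, so that
\begin{equation}\label{eq:kappa}
0\le\zeta\le2\delta,\qquad \kappa=1-(\tfrac12+o(1))\tau^2 .
\end{equation}
Define $\xi_i$ and $\theta_i$ by
\[
\xi_i-\zeta=\ve^\top\nabla V(\vz_i-\bu)=\ell\,\ve^\top\nabla_{\vu}\ln k(\vu,\vx_i),\qquad
k(\vv,\vx_i)=\kappa(1+\theta_i)\,k(\vu,\vx_i).
\]
We claim that
\begin{equation}\label{eq:weights}
0.49\,h(r_i)r_i\le\xi_i\le1.01\,h(r_i)r_i\le CL^pr_i,\qquad |\theta_i|\le Cr_i/L .
\end{equation}
In Instance II, we have $h\equiv1$, $\xi_i=r_i$ and $\ln(1+\theta_i)=(\tau-\|P\bu\|)r_i$, so the claim follows from \eqref{eq:range}.

In the other instances, $P=\mathrm{Id}$ and
\begin{align*}
\xi_i-\ve^\top\nabla V(\vz_i)&=\ve^\top\big[\nabla V(\vz_i-\bu)-\nabla V(-\bu)-\nabla V(\vz_i)+\nabla V(\bm0)\big],\\
\ln(1+\theta_i)&=V(\vz_i-\bu)-V(-\bu)-V(\vz_i-\bv)+V(-\bv).
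\end{align*}
These are mixed second differences over parallelograms contained in $K_{41}$. The first is at most $CL^p\delta r_i\le0.01r_i$ in absolute value. The second is at most $CL^p\tau r_i=Cr_i/L$, which is $o(1)$ by \eqref{eq:range}. By Lemma~\ref{lem:instances}(d), $\ve^\top\nabla V(\vz_i)=h(r_i)\ve^\top\vz_i$ lies between $\frac12h(r_i)r_i$ and $h(r_i)r_i$. Finally, $h\ge1$ and $h(r_i)r_i=\|\nabla V(\vz_i)\|\le CL^pr_i$. This proves \eqref{eq:weights}.

\step{Step 3: Treating the queries in $Z$ as noise.}
Put $\Delta_i=\frac23\|P\vx_i\|^s$ if $\vx_i\in Z$, and $\Delta_i=-f(\vx_i)$ otherwise. By \eqref{eq:range} and Lemma~\ref{lem:instances}(b),
\begin{equation}\label{eq:gap}
\tfrac23(\ell r_i)^s\le\Delta_i\le(\ell r_i)^s .
\end{equation}
Write $y_i=-\Delta_i+\eta_i$. The difference $\eta_i-\varepsilon_i$ vanishes unless $\vx_i\in Z$, and it is at most $2w^s$ in absolute value. For any sequence $\gamma$, the Cauchy--Schwarz inequality and the third hypothesis of the lemma give
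\[
|\av{(\eta-\varepsilon)\gamma}|\le2w^s\Big(\frac{w^{-2s}}{4W}\Big)^{1/2}\av{\gamma^2}^{1/2}=W^{-1/2}\av{\gamma^2}^{1/2}.
\]
For $\gamma\in\{1,\xi,\theta\}$, the numbers $k(\vu,\vx_i)\gamma_i$ are the values of a function in $\fG$. Its coefficients $(c_1,c_2,\bm c)$ are $(1,0,\bm0)$, $(\zeta,0,\ve)$ and $(-1,1/\kappa,\bm0)$, respectively, and its values at the removed data are $O(T^{-19})$. Lemma~\ref{lem:noise} and $k^2\le k$ therefore give
\[
|\av{\varepsilon\gamma}|\le A\varsigma\sqrt L\,W^{-1/2}\big(\av{\gamma^2}^{1/2}+T^{-9}\big).
\]
With $\nu=\Gamma W^{-1/2}$, we conclude that
\begin{equation}\label{eq:eta}
|\av{\eta}|\le2\nu,\qquad |\Cov(\eta,\gamma)|\le3\nu\big(\av{\gamma^2}^{1/2}+T^{-9}\big)\quad\text{for }\gamma\in\{\xi,\theta\}.
\end{equation}
The lower bounds on $\beta_t$, $W$ and $\ell$ yield
\begin{equation}\label{eq:nu}
\nu\le b/100,\qquad \nu\le CLw^s\le CL(\ell\delta)^s .
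\end{equation}
By Lemma~\ref{lem:plateau}, $a_t(\vu)>0$. Since $a(\vu)=-\av{\Delta}+\av{\eta}+b$, it follows that
\begin{equation}\label{eq:bias}
\av{\Delta}\le1.1\,b .
\end{equation}

\step{Step 4: A correlation inequality.}
The sequences $\Delta$ and $\xi$ may be negatively correlated. However, the symmetrization argument behind Chebyshev's association inequality still gives
\begin{equation}\label{eq:corr}
\av{\Delta\xi}\ge\tfrac23\av{\Delta}\av{\xi}.
\end{equation}
Indeed, it suffices to prove $\Delta_i\xi_i+\Delta_j\xi_j\ge\frac23(\Delta_i\xi_j+\Delta_j\xi_i)$ for every pair $i,j$. This is trivial if $r_i=r_j=0$, so assume that $r_i>0$ and $r_j=\sigma r_i$ with $\sigma\in[0,1]$. Put $\alpha=\Delta_j/\Delta_i$ and $\alpha'=\xi_j/\xi_i$. The required inequality is
\[
(\alpha-\tfrac23)(\alpha'-\tfrac23)\ge-\tfrac59 .
\]
By \eqref{eq:gap}, \eqref{eq:weights} and the monotonicity of $h$, we have $\frac23\sigma^2\le\alpha\le\frac32$ and $0\le\alpha'\le2.1\sigma$. If $\alpha'\le\frac32$, the product is at least $-\frac23\cdot\frac56=-\frac59$. Otherwise $\sigma>\frac57$, so $\alpha>\frac13$, and the product is at least $-\frac13(2.1-\frac23)>-\frac59$. This proves \eqref{eq:corr}.

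\step{Step 5: The weight is concentrated at small $r_i$.}
The segment from $\vu$ to $\vu-P\vu$ lies in $\fX$, so $\ve^\top\nabla a_t(\vu)\ge0$. Direct differentiation gives
\[
\ell\,\ve^\top\nabla a(\vu)=\Cov(y,\xi)-\frac b2\cdot\frac{W}{W+\varrho}\big(\av{\xi}-\zeta\big).
\]
Put $\mu=\av{r^2}^{1/2}$. Since $W/(W+\varrho)\ge0.98$, the bounds \eqref{eq:kappa}, \eqref{eq:weights} and \eqref{eq:eta} imply
\[
\Cov(\Delta,\xi)+0.49\,b\av{\xi}\le2b\delta+CL^p\nu\mu .
\]
On the other hand, \eqref{eq:corr} and \eqref{eq:bias} give
\[
\Cov(\Delta,\xi)\ge0.1\av{\Delta\xi}-0.4\av{\Delta}\av{\xi}\ge0.1\av{\Delta\xi}-0.44\,b\av{\xi}.
\]
Combining these inequalities with $\xi_i\ge0.49r_i$, we obtain
\begin{equation}\label{eq:first}
\av{\Delta r}+b\av{r}\le C\,(b\delta+L^p\nu\mu).
\end{equation}
By \eqref{eq:gap} and Jensen's inequality, $\av{\Delta r}\ge\frac23\ell^s\mu^{s+1}$. If $L^p\nu\mu>b\delta$, then \eqref{eq:first} gives $\ell^s\mu^s\le CL^p\nu$, and \eqref{eq:nu} gives $\mu\le CL^{p+1}\delta$. As $\nu\le b$, the right side of \eqref{eq:first} is in every case at most $CbL^{2p+1}\delta=Cb\tau^4/L$. Together with $\mu^2\le9\sqrt L\av{r}$, this shows that
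\begin{equation}\label{eq:moments}
\av{\Delta r}\le Cb\tau^4,\qquad \av{r}\le C\tau^4,\qquad \mu\le C\tau^2 .
\end{equation}

\step{Step 6: The point $\vv$ is better.}
By \eqref{eq:weights} and \eqref{eq:moments}, $\av{\theta^2}^{1/2}\le C\tau^2/L=o(\tau^2)$. The density at $\vv$ is therefore
\[
\kappa(1+\av{\theta})W=\big(1-(\tfrac12+o(1))\tau^2\big)W .
\]
Since $W\to\infty$, the bonus at $\vv$ exceeds $b$ by $(\frac14+o(1))b\tau^2$. The regression estimate changes from $\vu$ to $\vv$ by $\Cov(y,\theta)/(1+\av{\theta})$. By \eqref{eq:weights} and \eqref{eq:eta},
\[
|\Cov(y,\theta)|\le\frac CL\big(\av{\Delta r}+\av{\Delta}\av{r}\big)+3\nu\big(\av{\theta^2}^{1/2}+T^{-9}\big),
\]
which is $o(b\tau^2)$ by \eqref{eq:nu}, \eqref{eq:bias} and \eqref{eq:moments}. Step 1 now gives $a_t(\vv)-a_t(\vu)=(\frac14+o(1))b\tau^2>0$, a contradiction.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
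Let $T$ be large, and define $q$ and $w$ by \eqref{eq:scales}. Every run of BOKE that satisfies Assumptions~\ref{asm:kernel}--\ref{asm:run} obeys the following bounds with probability at least $1-1/T$.
\begin{enumerate}
\item[(i)] On Instance I, $\Reg_T\ge T^{\frac{d+2}{d+4}}(\ln T)^{-2q}$.
\item[(ii)] On Instance II, the same bound holds if $\Psi$ is Gaussian and $\ell_{T_0}\ge\ell_{T_0+1}\ge\dots\ge\ell_{T-1}$.
\item[(iii)] On Instance III, where $d\ge2$, $\Reg_T\ge T^{\frac{d+1}{d+2}}(\ln T)^{-2q}$.
\end{enumerate}
The parameters $\ell_t$ and $\beta_t$ may depend on $T$, on $f$ and on the past observations.
\end{theorem}

\begin{proof}
We work on $\fE$ and show that only $o(T)$ queries lie in $Z$. Call a round $t\ge T_0$ with $\vx_{t+1}\in Z$ a \emph{visit}. A visit is \emph{narrow} if $\ell_t<\ell_*$, and \emph{wide} otherwise.

\step{Narrow visits.}
We claim that every narrow visit satisfies $W_t(\vx_{t+1})\le CT\ell_t^d$. This is clear if $W_t(\vx_{t+1})\le1$. Otherwise $\vx_{t+1}$ maximizes $a_t$, so Lemma~\ref{lem:plateau}, \eqref{eq:dense} and $f\le w^s$ give
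\[
c\beta_t(T\ell_t^d)^{-1/2}\le w^s+2b_t(\vx_{t+1}).
\]
By \eqref{eq:scales}, $w^s=L^{-1}(T\ell_*^d)^{-1/2}$, which is at most half of the left side. The claim follows.

Divide the narrow visits into $O(L)$ classes according to $\ell_t\in[\ell,2\ell)$, where $\ell=2^jT^{-1/d}\le\ell_*$ and $j\ge0$. By \eqref{eq:count}, one class places at most $CT\ell^d$ queries in each $\ell$-cell. In Instances I and III, $Z$ meets at most $C(\ell_*/\ell)^d$ such cells, so there are at most $CLT\ell_*^d=Cn_0$ narrow visits. In Instance II, $Z$ meets at most $C\ell_*\ell^{-d}$ cells, so there are at most $CLT\ell_*$ narrow visits.

\step{Wide visits.}
We prove by induction that every wide visit satisfies $W_t(\vx_{t+1})<n_0$. Let $t$ be a wide visit, and assume the statement for the earlier ones. We first check that
\begin{equation}\label{eq:zone}
\sum_{i\le t:\ \vx_i\in Z}k_t(\vx_{t+1},\vx_i)\le Cn_0 .
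\end{equation}
The initial queries contribute at most $T_0\le n_0$. In Instances I and III, $Z$ meets $O(1)$ of the $\ell_*$-cells, so \eqref{eq:count} bounds the number of earlier wide visits by $Cn_0$. The narrow visits contribute at most $Cn_0$ as well. In Instance II, every earlier visit used a bandwidth of at least $\ell_t$ and was therefore wide. By \eqref{eq:count}, each $\ell_t$-cell contains at most $2n_0+1$ of these visits. Summing the Gaussian kernel over the cells proves \eqref{eq:zone}.

For large $T$, we have $Cn_0\le w^{-2s}/4$. If $W_t(\vx_{t+1})\ge n_0$, then $\vx_{t+1}$ would maximize $a_t$ by Assumption~\ref{asm:run}, contradicting Lemma~\ref{lem:core}. This completes the induction. By \eqref{eq:count}, the total number of wide visits is at most $Cn_0$ in Instances I and III, and at most $Cn_0\ell_*^{1-d}=CLT\ell_*$ in Instance II.

\step{Regret.}
All these counts, and $T_0$, are $o(T)$. Hence at least $T/2$ queries lie outside $Z$, and Lemma~\ref{lem:instances}(a) gives
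\[
\Reg_T\ge\frac{Tw^s}{400}=\frac1{400}\,T^{\frac{d+s}{d+2s}}L^{-\frac{s(qd+2)}{d+2s}}.
\]
Since $s(qd+2)/(d+2s)<2q$, the theorem follows.
\end{proof}

\begin{remark}
The instances are not statistically hard. After a fixed smooth cutoff outside $B(\bm0,\sqrt d)$, their objectives are bounded uniformly in $T$ in every Sobolev space, and hence in every Mat\'ern reproducing kernel Hilbert space. On a bounded subset of such a space, the GP-UCB algorithm of \cite{chowdhury} has regret $\tilde O(\gamma_T\sqrt T)$ with high probability, where $\gamma_T$ is the maximum information gain. For Mat\'ern smoothness $\alpha>1$, we have $\gamma_T=\tilde O(T^{d(d+1)/(2\alpha+d(d+1))})$ \cite[Theorem 5]{srinivas}. For any $\epsilon>0$, a large enough $\alpha$ thus gives regret $O(T^{1/2+\epsilon})$ on all three instances.
\end{remark}

\subsection{Matching upper bounds}

It remains to check that the exponents cannot be raised. This is the usual optimism argument. For $s=2$, it uses a condition similar to the weak Lipschitz condition of \cite{bubeck}.

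\begin{proposition}\label{pro:upper}
Let $\fX\subset B(\bm0,\sqrt d)$ be compact and let $|f|\le1$ on $\fX$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $s=1$ and $f$ is $M$-Lipschitz on $\fX$;
\item[(b)] $s=2$, $f$ has an $M$-Lipschitz gradient on $\RR^d$, and its maximum over $\RR^d$ is attained in $\fX$.
\end{enumerate}
Take $\ell_t=t^{-1/(d+2s)}$ and $\beta_t=C_*(1+\varsigma)\sqrt{(d+2)\ln(t+1)}$. For large $T$, these parameters lie in the ranges of Assumption~\ref{asm:run}. Under Assumptions~\ref{asm:kernel}--\ref{asm:run}, with probability at least $1-1/T$,
\[
\Reg_T\le C\,T^{\frac{d+s}{d+2s}}\ln T,
\]
where $C$ may also depend on $M$.
\end{proposition}

Instance III satisfies (a), and Instances I and II satisfy (b), with $M$ independent of $T$.

\begin{proof}
The parameter ranges follow from $T^{1/(d+2)}\le t\le T$. Put $D=f(\vx^*)-f$. In both cases,
\begin{equation}\label{eq:weak}
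D(\vx')\le2D(\vx)+M\|\vx-\vx'\|^s\qquad(\vx,\vx'\in\fX).
\end{equation}
In case (b), this follows from Taylor's formula and $\|\nabla D\|^2\le2MD$, which holds because $D\ge0$ on $\RR^d$. At any $\vx$ with $W_t(\vx)\ge1$, Jensen's inequality over the positive weights gives
\[
\frac{\av{\|\vx_i-\vx\|^2}}{2\ell_t^2}\le\Big\langle\ln\frac1{k_t(\vx,\vx_i)}\Big\rangle\le\ln\frac{t}{W_t(\vx)}\le L,
\]
and so $\av{\|\vx_i-\vx\|^s}\le2L\ell_t^s$.

Work on $\fE$ and let $T_0\le t<T$. If $W_t(\vx^*)\le1$, then $a_t(\vx^*)\ge99$ by \eqref{eq:sparse}. Otherwise, \eqref{eq:dense} and \eqref{eq:weak} give $a_t(\vx^*)\ge f(\vx^*)-CL\ell_t^s$. Thus the last inequality always holds.

If $W_t(\vx_{t+1})>1$, then $a_t(\vx_{t+1})\ge a_t(\vx^*)$. By \eqref{eq:dense}, the average of $D(\vx_i)$ at $\vx_{t+1}$ is then at most $1.02\,b_t(\vx_{t+1})+CL\ell_t^s$. Averaging \eqref{eq:weak} yields
\[
D(\vx_{t+1})\le3b_t(\vx_{t+1})+CL\ell_t^s .
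\]
This also holds if $W_t(\vx_{t+1})\le1$, because $D\le2$ and the bonus is then at least $100$.

Finally, $\fX$ meets at most $C\ell_T^{-d}$ of the $\ell_T$-cells, and the $j$-th query in a cell has $W_t(\vx_{t+1})\ge(j-1)/2$. By the Cauchy--Schwarz inequality, $\sum_tb_t(\vx_{t+1})\le C(LT\ell_T^{-d})^{1/2}$. Therefore
\[
\Reg_T\le2T_0+C(LT\ell_T^{-d})^{1/2}+CL\sum_{t\le T}\ell_t^s\le CLT^{\frac{d+s}{d+2s}}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For smooth kernels and the tuning range of Assumption~\ref{asm:run}, we have found the best regret exponent of BOKE on three infinitely smooth instances. On the simplex, no data-driven choice of the bandwidth improves on the exponent $(d+2)/(d+4)$, even for an objective that is an isotropic quadratic around an interior maximizer. For $d\ge2$, no guarantee that is uniform over convex bodies can improve on the Lipschitz exponent $(d+1)/(d+2)$. The following questions remain open.

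\begin{itemize}
\item \textbf{Other tunings:} Theorem~\ref{thm:lower} does not cover small trade-off parameters, including the greedy rounds of BOKE+, or bandwidths outside the stated range. For these we have only the noise-free Proposition~\ref{pro:layer}. Location-dependent bandwidths are not covered.
\item \textbf{Other kernels:} The proof uses the smoothness of $\ln\Psi$ and the growth bounds on its derivatives. It does not apply to the triangular, Epanechnikov or quartic kernels.
\item \textbf{Other instances:} We do not know whether non-monotone bandwidths help on the cube, or whether the Lipschitz exponent occurs on one fixed convex body. Our instances depend on $T$, so Theorem~\ref{thm:lower} limits uniform guarantees and does not give the asymptotic regret of a single fixed problem. Its logarithmic factors have not been optimized.
\end{itemize}

\appendix
\section{Omitted proofs}

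\subsection{Proof of Lemma~\ref{lem:instances}}\label{app:instances}

Part (c) follows from the choice of $\chi$ and the fact that each $\fX$ contains a fixed convex body having a point with $\|P\vx\|=1$.

Part (d) is clear in Instance II. In the other instances, $\fX$ lies in a cone generated by unit vectors with pairwise inner products at least $\frac12$. In Instance III, this holds because the pairwise angles are at most $\pi/4+1/50<\pi/3$. If $\vx$ and $\vx'$ have nonnegative coefficients $\lambda_j$ and $\lambda'_j$ in these generators, then
\[
\vx^\top\vx'\ge\tfrac12\Big(\sum_j\lambda_j\Big)\Big(\sum_j\lambda'_j\Big)\ge\tfrac12\|\vx\|\|\vx'\| .
\]

For (a) and (b), put $r=\|P\vx\|$. In Instances I and II, the factor multiplying $\chi$ lies in $[-r^2,\,wr/3-r^2]$. It is therefore at most $-\frac23r^2$ for $r>w$, and at most $w^2$ in absolute value for $r\le w$. It vanishes at $r=0$, and the maximum of $f$ is $w^2/36$. Since $r\le1$, both parts follow.

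In Instance III, every $\vx\in\fX$ has the form $\vx'+\lambda\vn$, with $\vx'\in\conv\{\bm0,\vv_1,\dots,\vv_d\}$ and $0\le\lambda\le w/100$. If $r>w$, then
\[
\Big\|\frac{\vx}{\|\vx\|}-\ve_1\Big\|\le\frac{2\lambda}{\|\vx\|}+\Big\|\frac{\vx'}{\|\vx'\|}-\ve_1\Big\|\le\frac1{25}.
\]
Since $\|\vg\|=\frac{13}6$, we get $|\vg^\top\vx/r-\frac56|\le\frac{13}{150}<\frac16$, so $\frac23r\le\vg^\top\vx\le r$. The same estimate shows that $0\le\vg^\top\vx'\le\|\vx'\|$ for every $\vx'$ as above. Moreover, $\|\vx'\|\le\|\vx\|$ because $\vn^\top\vx'\ge0$, and $\vg^\top\vn=-7/(6\sqrt2)\in(-1,-\frac12)$. Hence $|\vg^\top\vx|\le w$ on $Z$, and $f(w\vn/100)\ge w/200$. Together with $f(\bm0)=0$ and $r\le1$, this proves (a) and (b). \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

We may assume that $\varsigma>0$. The bound on $\max_i|\varepsilon_i|$ fails with probability at most $2T^{-2}$.

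The class $\fG$ has $3d+3$ bounded real parameters, and its members depend on them with Lipschitz constant $CT^2$ in the supremum norm on $\fX$. A $T^{-15}$-net of the parameters therefore gives a $T^{-12}$-net $\fG_0$ of $\fG$, with $\#\fG_0\le T^{48d+48}$ for large $T$.

For fixed $g$ and $\lambda>0$, the process
\[
\exp\Big(\frac\lambda\varsigma\sum_{i\le t}g(\vx_i)\varepsilon_i-\frac{\lambda^2}2\|g\|_t^2\Big)
\]
is a nonnegative supermartingale. Put $H=(48d+50)L$. By Ville's maximal inequality, with probability at least $1-e^{-H}$,
\[
\frac1\varsigma\sum_{i\le t}g(\vx_i)\varepsilon_i\le\frac H\lambda+\frac\lambda2\|g\|_t^2\qquad\text{for all }t\le T .
\]
Take a union bound over $g\in\fG_0$ and $\lambda=\sqrt H\,2^{-j}T^{10}$, for integers $0\le j\le11\log_2T+1$. The total failure probability, including that of the first bound, is at most $1/T$ for large $T$.

For given $g\in\fG_0$ and $t$, the number $N=\|g\|_t+T^{-10}$ lies in $[T^{-10},T]$. Choosing $j$ with $N\le2^jT^{-10}\le2N$ gives $\sum_{i\le t}g(\vx_i)\varepsilon_i\le3\varsigma\sqrt H\,N$. Passing from $\fG_0$ to $\fG$ changes $\|g\|_t$ by at most $T^{-11}$ and the sum by at most $T^{-11}\varsigma\sqrt{6L}$. Both errors are absorbed by replacing $3$ with $4$. Since $\fG=-\fG$, the two-sided bound follows. \qed

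\end{document}
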